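# The Intuitionistic Logic of Nested Neighbourhoods Is Not Finitely Axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We read Lewis's nested-sphere truth conditions in intuitionistic first-order logic. The resulting logic of the counterfactual "would" cannot be axiomatized, in Lewis's connectives, by finitely many schemata and truth-preserving rules. This holds for ten of his systems, including V, VC and VCU. For V, the quantifier labels of PUC-Logic remove the obstacle: a finite labelled calculus is sound and complete for the sentences of Lewis's language. For the whole labelled language, with an added label for the reference world, we give a strongly complete calculus. It expresses nesting by an infinite family of axioms about hereditary sets, which no finite set of schemata and truth-preserving rules can replace.

## Introduction

A speaker can have a settled standard of similarity and still be unable to compare two suppositions. Consider this exchange:

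- (Clara) If the bridge had been closed, we would have taken the ferry.
- (Davi) Which came closer to happening, a closed bridge or a ferry strike?
- (Clara) I cannot tell yet.

Clara may be able to say, of any two degrees of similarity, which is the stricter. What she lacks is knowledge of what happens within each degree. In Lewis's theory [3], her ability corresponds to the *nesting* of the spheres, or neighbourhoods, around a world. An answer to Davi is what the axiom CONNEX demands. Classically, nesting implies CONNEX, and with its help Lewis axiomatized his logic V by finitely many schemata and rules.

Fernandes, Haeusler and Pereira [1] asked how much of this theory survives without classical logic. Their PUC-Logic [2] displays the quantifiers of Lewis's truth conditions as labels. They observed that their proof of CONNEX uses the classical absurd rule, and they recovered CONNEX by further rules. They concluded that a constructive system needs some representation of the total order of neighbourhoods.

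This leaves a basic question. Which laws follow intuitionistically from nesting itself, and can they be axiomatized as Lewis axiomatized the classical ones? The following definitions make the question precise. Our metatheory is classical.

**Definition 1.** *Sentences* $\alpha$ and *neighbourhood formulas* $\varphi$ are generated from countably many atoms $p$ by

$$\alpha::=p\mid\bot\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid\alpha\to\alpha\mid\varphi^{\circledast}\mid\varphi^{\circledcirc},$$

$$\varphi::=\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\alpha^{\ast}\mid\alpha^{\bullet}\mid\alpha^{@}.$$

Negation and $\top$ are defined as usual, and $\alpha^{\bullet,\circledcirc}$ means $(\alpha^\bullet)^\circledcirc$. The label $@$ is our addition. Formulas without it are *pure*. The pure sentences are those of the class $\boldsymbol S_n$ in [1].

**Definition 2.** A *model* has a preordered set of *stages*. Each stage $s$ carries:

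- a set $W_s$ of worlds, and a set $V_s(p)\subseteq W_s$ for each atom;
- a set $\mathcal N_s(w)$ of neighbourhoods for each $w\in W_s$;
- a set $N_s\subseteq W_s$ of members for each such neighbourhood $N$.

All these sets increase with $s$. Sentences are forced at pairs $(s,w)$, and neighbourhood formulas at triples $(s,w,N)$ with $N\in\mathcal N_s(w)$. Atoms and connectives have Kripke's clauses, with $w$ and $N$ held fixed. For the labels:

1. $s,w\Vdash\varphi^\circledast$ iff $t,w,N\Vdash\varphi$ for all $t\ge s$ and $N\in\mathcal N_t(w)$;
2. $s,w\Vdash\varphi^\circledcirc$ iff $s,w,N\Vdash\varphi$ for some $N\in\mathcal N_s(w)$;
3. $s,w,N\Vdash\alpha^\ast$ iff $t,v\Vdash\alpha$ for all $t\ge s$ and $v\in N_t$;
4. $s,w,N\Vdash\alpha^\bullet$ iff $s,v\Vdash\alpha$ for some $v\in N_s$;
5. $s,w,N\Vdash\alpha^@$ iff $s,w\Vdash\alpha$.

Write $N\sqsubseteq_s M$ if $N_t\subseteq M_t$ for all $t\ge s$. The model is *nested* if $N\sqsubseteq_sM$ or $M\sqsubseteq_sN$ whenever $N,M\in\mathcal N_s(w)$. A formula is *true* in a model if it is forced everywhere, and *valid* if it is true in all nested models.

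Forcing persists to later stages. In [1], accessible worlds have identical neighbourhoods, which makes $p^{\bullet,\circledcirc}\vee\neg(p^{\bullet,\circledcirc})$ hold everywhere. We let neighbourhoods grow, because nested models are then the Kripke models of the first-order axiom

$$\forall w\ \forall N,M\in\mathcal N(w)\ (N\subseteq M\ \vee\ M\subseteq N).$$

By Kripke's completeness theorem, a sentence is valid exactly when its truth condition is intuitionistically provable from this axiom.

CONNEX, that is, $(p^\bullet\to q^\bullet)^\circledast\vee(q^\bullet\to p^\bullet)^\circledast$, is not valid. Take two stages, and let $w$ have the constant neighbourhoods $\{w\}$ and $\{w,v\}$. Let $q$ hold only at $v$, and let $p$ hold only at $w$ at the second stage. Both disjuncts fail at $w$ at the first stage.

**Definition 3.** A *schema* is a formula built from letters that stand for arbitrary formulas of their sort. A *rule* has finitely many schemata as premises and one as conclusion. Axiom schemata are rules without premises. A rule is *sound* for a class of models if each of its instances preserves truth in each model of the class. The logic of a class is *finitely axiomatizable* in a language if finitely many sound rules of that language derive all its sentences that are true throughout the class.

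Modus ponens, necessitation, replacement of equivalents and Lewis's rules of monotonicity are all sound in this sense.

Our main result is Theorem 4. In any language of Lewis's connectives that includes "would", the logic of nested models is not finitely axiomatizable. Even infinitely many sound rules do not suffice if their number of letters is bounded. This remains so under normality, total reflexivity, weak centering, centering and uniformity.

The other results concern the class of all nested models. Theorem 1 axiomatizes it in the language of Definition 1. Theorem 2 shows that it has no finite axiomatization in that language, or in the pure one. Theorem 3 gives a finite pure calculus that is nevertheless complete for Lewis's sentences.

The intuitionistic conditional logics of Weiss [7], Ciardelli and Liu [8], Dalmonte and Girlando [10] and Dufty and de Groot [11] use accessibility relations indexed by antecedents. Reading a semantics in intuitionistic first-order logic is Simpson's criterion [5] for Fischer Servi's logic IK [4]. Closest to our work, Olkhovikov [9] applies that criterion to basic conditional logic, and de Groot [12] to monotone modal logic. Both obtain finite axiomatizations. Our models without nesting are essentially de Groot's first-order structures. We know of no earlier solution of the axiomatization problem with nesting.

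## 1. Soundness and Completeness for Nested Neighbourhoods

The calculus $\mathsf H$ has the intuitionistic propositional axioms and modus ponens in both sorts. For each pair of labels $(\forall,\exists)$ among $(\circledast,\circledcirc)$, $(\ast,\bullet)$ and $(@,@)$, it has the rule $\theta/\theta^\forall$ and the axioms of IK:

- (K1) $(\theta\to\eta)^\forall\to(\theta^\forall\to\eta^\forall)$;
- (K2) $(\theta\to\eta)^\forall\to(\theta^\exists\to\eta^\exists)$;
- (K3) $\neg(\bot^\exists)$;
- (K4) $(\theta\vee\eta)^\exists\to\theta^\exists\vee\eta^\exists$;
- (K5) $(\theta^\exists\to\eta^\forall)\to(\theta\to\eta)^\forall$.

It also has the reference axioms

$$\alpha\to\alpha^{@,\circledast},\qquad\alpha^{@,\circledcirc}\to\alpha,\qquad\varphi^{\circledast,@}\to\varphi,\qquad\varphi\to\varphi^{\circledcirc,@}.$$

The calculus $\mathsf H_0$ is obtained by omitting $@$ from the language, together with its axioms and rule. Both calculi are sound for all models, directly from Definition 2.

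The sets of testimonials and believers in [1] are defined by $\alpha^\bullet$ and $\alpha^\ast$. The first kind is hereditary upwards and the second downwards. We need a larger supply of such sets, which we get by tracking polarity as in Lyndon's preservation theorem [15].

**Definition 4.** *Increasing* formulas $\varphi$ and *decreasing* formulas $\psi$ are generated by

$$\varphi::=\bot\mid\alpha^@\mid\alpha^\bullet\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\psi\to\varphi,$$

$$\psi::=\bot\mid\alpha^@\mid\alpha^\ast\mid\psi\wedge\psi\mid\psi\vee\psi\mid\varphi\to\psi.$$

The *hereditary axioms* are the sentences

$$(\varphi\wedge\psi)^\circledcirc\to(\varphi\vee\psi)^\circledast\qquad(\varphi\text{ increasing},\ \psi\text{ decreasing}).\tag{HER}$$

They say that if an upward hereditary set meets a downward one, then the two cover all neighbourhoods. Because of its side condition, HER is an infinite family of schemata.

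**Lemma 1.** *The hereditary axioms are valid.*

*Proof.* Let $N\sqsubseteq_sM$ be neighbourhoods of $w$. By simultaneous induction, increasing formulas pass from $N$ to $M$ at $s$, and decreasing formulas pass from $M$ to $N$. For instance, suppose that $N$ forces the increasing formula $\psi\to\varphi$. If $M$ forces $\psi$ at some $t\ge s$, then so does $N$. Hence $N$ forces $\varphi$ at $t$, and so does $M$.

Now suppose that $N$ forces $\varphi\wedge\psi$. Any neighbourhood of $w$, at this or a later stage, is comparable with $N$. It therefore forces $\varphi$ or $\psi$. ∎

We treat two cases together. In the *plain case* the calculus is $\mathsf H_0+\Lambda$, for any set $\Lambda$ of pure sentences. In the *ordered case* it is $\mathsf H+\mathrm{HER}$.

Derivations from assumptions use theorems and modus ponens only. A *prime theory* is a consistent set of formulas of one sort that is closed under derivation and contains a disjunct of each of its disjunctions. We use the usual extension lemma: if $X$ derives no finite disjunction of members of $Z$, then some prime theory includes $X$ and is disjoint from $Z$.

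From now on $(\forall,\exists)$ is $(\circledast,\circledcirc)$ or $(\ast,\bullet)$. For prime theories of opposite sorts, write $xRy$ if, for every $\theta$,

$$\theta^\forall\in x\ \text{ implies }\ \theta\in y,\qquad\text{and}\qquad\theta\in y\ \text{ implies }\ \theta^\exists\in x.$$

The next lemma is standard for IK [4, 5].

**Lemma 2.** *For prime theories:*

- *(a) if $xRy$ and $x\subseteq x'$, then $x'Ry'$ for some $y'\supseteq y$;*
- *(b) if $xRy$ and $y\subseteq y'$, then $x'Ry'$ for some $x'\supseteq x$;*
- *(c) if $\theta^\exists\in x$, then $xRy$ for some $y$ containing $\theta$;*
- *(d) if $\theta^\forall\notin x$, then $x'Ry$ for some $x'\supseteq x$ and some $y$ omitting $\theta$.*

*Proof.* For (a), the set $Z=\{\zeta:\zeta^\exists\notin x'\}$ contains $\bot$ and is closed under disjunction, by K3 and K4. Suppose that $y\cup\{\theta:\theta^\forall\in x'\}$ derives some $\zeta\in Z$. Then $(\eta\to\zeta)^\forall\in x'$ for some $\eta\in y$. Since $\eta^\exists\in x'$, K2 gives a contradiction. So the extension lemma gives $y'$. The same argument, with $\{\theta\}$ in place of $y$, proves (c).

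Next let $y'$ be any prime theory including $\{\theta:\theta^\forall\in x\}$. Suppose that $x\cup\{\eta^\exists:\eta\in y'\}$ derives a finite disjunction of formulas $\zeta^\forall$ with $\zeta\notin y'$. By monotonicity of the labels, $\eta^\exists\to\zeta^\forall\in x$ for a single $\eta\in y'$ and a single $\zeta\notin y'$. Then K5 gives $\eta\to\zeta\in y'$, a contradiction. Hence $x'Ry'$ for some $x'\supseteq x$. This proves (b). For (d), K1 and necessitation allow us to choose $y'$ omitting $\theta$. ∎

The next two lemmas concern the ordered case. For a prime theory $x$ of neighbourhood formulas, its *centre* $c(x)=\{\alpha:\alpha^@\in x\}$ is a prime theory, by the IK principles for $@$. The reference axioms say that $wRx$ iff $w=c(x)$.

Let $I(x)$ and $D(x)$ be the sets of increasing and of decreasing members of $x$. Define

$$x\preceq y\quad\text{iff}\quad I(x)\subseteq y\ \text{ and }\ D(y)\subseteq x.$$

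This is a preorder. Related theories have the same centre, since $\alpha^@$ is both increasing and decreasing.

**Lemma 3.** *For prime theories $x,y$ of neighbourhood formulas:*

- *(a) if $D(y)\subseteq x$, then $x\preceq y'$ for some $y'\supseteq y$;*
- *(b) if $I(y)\subseteq x$, then $y'\preceq x$ for some $y'\supseteq y$;*
- *(c) if $c(x)=c(y)$, then $D(y)\subseteq x$ or $I(y)\subseteq x$.*

*Proof.* For (a), we must extend $y\cup I(x)$ to a prime theory that omits all decreasing formulas outside $x$. If this is impossible, then $\varphi\to\psi\in y$ for some $\varphi\in I(x)$ and some decreasing $\psi\notin x$. But $\varphi\to\psi$ is decreasing, so it belongs to $x$, a contradiction. Part (b) is symmetric.

For (c), suppose that $\varphi\in I(y)\setminus x$ and $\psi\in D(y)\setminus x$. The common centre contains $(\varphi\wedge\psi)^\circledcirc$, and by HER it contains $(\varphi\vee\psi)^\circledast$. So $\varphi\vee\psi\in x$, contradicting primeness. ∎

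A *chain* is a family $(y_i)_{i\in J}$, indexed by a linear order, such that $y_i\preceq y_j$ whenever $i\le j$.

**Lemma 4.** *Let $(y_i)_{i\in J}$ be a chain and $x$ a prime theory.*

- *(a) If $y_k\subseteq x$, then there is a chain $(y'_i)_{i\in J}$ with $y'_i\supseteq y_i$ and $y'_k=x$.*
- *(b) If every $y_i$ has centre $c(x)$, then there is a chain $(y'_i)_{i\in J}$ with $y'_i\supseteq y_i$ into which $x$ can be inserted.*

*Proof.* We first prove a common claim. Let $J$ be split into an initial segment $J_0$ and its complement $J_1$, with $I(y_i)\subseteq x$ on $J_0$ and $D(y_i)\subseteq x$ on $J_1$. Then the $y_i$ have extensions that form a chain with $x$ placed at the cut.

Suppose that $J$ is finite. Extend the first member of $J_1$ by Lemma 3(a). If $y'_i$ has been chosen and $j$ comes next, then $D(y_j)\subseteq y_i\subseteq y'_i$, so Lemma 3(a) applies again. Treat $J_0$ in descending order by Lemma 3(b). For infinite $J$, use propositional compactness: all the requirements are finite Boolean conditions on the statements "$\theta\in y'_i$".

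For (a), apply the claim to $J\setminus\{k\}$, cut at $k$. For (b), take $J_0=\{i:I(y_i)\subseteq x\}$. This is an initial segment, and Lemma 3(c) gives the condition on $J_1$. ∎

As in the constructions of Ewald [6] and Simpson [5], a stage of our model will be a whole configuration of theories.

**Definition 5.** A *diagram* is a countable rooted tree with all nodes at finite depth. Nodes at even depth are *worlds* and carry prime theories of sentences. Nodes at odd depth are *neighbourhoods* and carry prime theories of neighbourhood formulas. The theory of a node is $R$-related to that of each child. In the ordered case, the children of each world are linearly ordered, and their theories form a chain.

Write $T\le T'$ if $T'$ is obtained from $T$ by adding nodes and enlarging theories, keeping the order among old siblings. A diagram is *saturated* if every node whose theory contains $\theta^\exists$ has a child whose theory contains $\theta$.

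**Lemma 5.** *Let the node $\nu$ of a diagram $T$ carry the theory $x$.*

- *(a) For each prime $x'\supseteq x$, the node $\nu$ carries $x'$ in some $T'\ge T$.*
- *(b) If $\theta^\forall\notin x$, then in some $T'\ge T$ a child of $\nu$ omits $\theta$.*
- *(c) $T$ extends to a saturated diagram without any change to its theories.*

*Proof.* (a) In the plain case, propagate the change outwards from $\nu$, one edge at a time, by Lemma 2(a,b).

In the ordered case, group each world with its children into a *block*. The blocks form a tree, so the propagation enters each block at exactly one node. Between blocks, use Lemma 2(a,b). If a block is entered at a neighbourhood, enlarge its siblings by Lemma 4(a), and give the world the common centre of the new theories. If it is entered at the world, first enlarge one child, if there is one, by Lemma 2(a), and then proceed in the same way.

(b) By Lemma 2(d) and part (a), we may suppose that the theory of $\nu$ is $R$-related to some $y$ omitting $\theta$. Attach a child carrying $y$. If $\nu$ is a world in the ordered case, make room for this child by Lemma 4(b). This leaves the theory of $\nu$ unchanged. Propagate the changes in its old children to their descendants as in (a).

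(c) Add witnesses one at a time by Lemma 2(c), meeting all the requirements in countably many steps. In the ordered case we must find a place for a witness $y$ among the children of a world carrying $w$. By Zorn's lemma, enlarge $y$ to a theory that is maximal among the prime theories with centre $w$. By Lemma 3 and maximality, it is $\preceq$-comparable with every theory of centre $w$. Place it after the siblings whose theories are $\preceq y$, and before the others. ∎

**Theorem 1** (Soundness and Completeness).

- *(a) A set $\Gamma$ of sentences derives $\alpha$ in $\mathsf H+\mathrm{HER}$ iff, in every nested model, every pair $(s,w)$ that forces $\Gamma$ forces $\alpha$.*
- *(b) For pure $\Lambda$ and $\alpha$, the sentence $\alpha$ is provable in $\mathsf H_0+\Lambda$ iff it is true in every model in which $\Lambda$ is true.*

*Proof.* Soundness follows from Lemma 1 and the soundness of $\mathsf H$.

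For completeness, take as stages the saturated diagrams whose nodes come from a fixed uncountable set. The neighbourhoods of a world are its children, and an atom holds at a world when it belongs to its theory. In the plain case, $N_T$ consists of the children of $N$. In the ordered case, it also contains the children of all earlier siblings of $N$. The order among siblings persists, so this second model is nested.

By induction, a formula is forced at a node iff it belongs to the theory of that node. Atoms, $\bot$, $\wedge$, $\vee$ and $@$ are immediate. Implication follows from the extension lemma and Lemma 5(a,c). The quantifier labels follow from the definition of $R$, saturation and Lemma 5(b,c).

In the ordered case one more check is needed. A member of $N$ may be a child of an earlier sibling $M$. But $\alpha^\bullet$ passes from the theory of $M$ to that of $N$, and $\alpha^\ast$ passes from the theory of $N$ to that of $M$. So the theory of $N$ is $R$-related to the theories of all its members.

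Finally, if $\Gamma$ does not derive $\alpha$, choose a prime theory that includes $\Gamma$ and omits $\alpha$. Saturate the one-node diagram that carries it. For (b), take $\Gamma$ empty and note that every prime theory of sentences includes $\Lambda$. ∎

## 2. Hereditary Sets and Finite Calculi

We show that no finite calculus can replace HER. The models below are modelled on the Rieger–Nishimura ladder [16]. In them, the evidence against nesting lies arbitrarily far in the future.

**Definition 6.** Fix an odd $n\ge3$. The stages of the model $\mathcal L$ are the binary strings of length at most $n$, ordered by extension. The length of a stage is its *level*. There are three worlds $c,y,z$, and only $c$ has neighbourhoods.

Each stage introduces two new neighbourhoods, with *colours* $0$ and $1$. From $s$ to $s0$, old neighbourhoods keep their colours. From $s$ to $s1$, they all receive the colour $|s|\bmod2$. The members of a neighbourhood depend on the level and on its current colour:

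| Level | Colour $0$ | Colour $1$ |
|---|---|---|
| $0$ | $c,y$ | $c$ |
| $1,\dots,n-1$ | $c,y$ | $c,y$ |
| $n$ | $c,y$ | $c,y,z$ |

For each world $u$, the atom $e_u$ holds always and only at $u$. For $0\le i\le n$, the atom $g_i$ holds at all worlds from level $i$ on. Other atoms never hold.

For $1\le m<n$, the *twisted model* $\mathcal L^m$ has the same definition, with one change. On entering level $m$, the colour just computed for each old neighbourhood is reversed.

In these models, forcing depends only on the *position*. This is the pair (level, world) for a sentence, and the pair (level, colour) for a neighbourhood formula. Indeed, every stage has both colours, and the positions that a neighbourhood can take next depend only on its present position. We order positions by reachability.

Call the neighbourhood position $(i,\,i\bmod2)$ *narrow*, and the other one at level $i$ *wide*. For $i<n$, the narrow position has one immediate successor and the wide position has two.

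Put $\gamma_i=g_i^\bullet$ for odd $i\le n$, put $\gamma_i=g_i^\ast$ for even $i\le n$, and put $\gamma_{n+1}=\bot$. Then $\gamma_i$ is forced exactly at the levels $\ge i$.

**Lemma 6.** *Each $\mathcal L^m$ is nested, but $\mathcal L$ refutes a pure instance of HER.*

*Proof.* Neighbourhoods of equal colour keep equal colours, and so have equal members. In $\mathcal L^m$, let $N$ have colour $0$ and $M$ colour $1$ at level $i$. If $i\ge m$, the colour of $N$ never exceeds that of $M$, so $N\sqsubseteq M$. If $i<m$, the colour of $M$ does not exceed that of $N$ from level $m$ on, and the table gives $M\sqsubseteq N$.

For $\mathcal L$, define

$$\theta_n=e_z^\bullet,\qquad\theta_i=(\theta_{i+1}\wedge\gamma_{i+1})\to\gamma_{i+2}\quad(i<n).$$

Then $\theta_i$ is increasing for odd $i$ and decreasing for even $i$. We claim that, at level $i$, it is forced at the narrow position only.

This is clear for $i=n$. For $i<n$, by induction, $\theta_i$ fails exactly where the narrow position of level $i+1$ is reachable. That position is reachable from the wide position of level $i$. The only immediate successor of the narrow position of level $i$ is wide. This proves the claim.

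Thus both $e_y^\bullet$ and $\theta_0$ are forced at $(0,0)$, and neither is forced at $(0,1)$. So $(e_y^\bullet\wedge\theta_0)^\circledcirc\to(e_y^\bullet\vee\theta_0)^\circledast$ fails at $c$ at the root. ∎

**Lemma 7.** *In $\mathcal L^m$, every upward closed set of positions of one sort is defined by a pure formula.*

*Proof.* For sentences, use disjunctions of the formulas $e_u\wedge g_i$.

For neighbourhood formulas, it suffices to define the set of positions reachable from a given position $\pi$. For that, it suffices to find, for each $\pi'\not\ge\pi$, a formula forced at $\pi$ and not at $\pi'$. We use downward induction on the level $i$ of $\pi$.

If $\pi'$ has lower level, take $\gamma_i$. If both have level $n$, take $e_z^\bullet$ or its negation. In the remaining cases $i<n$. For each position $\sigma$ of level $i$, induction gives a formula $\chi_\sigma$ that defines the positions strictly above $\sigma$.

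- If $\pi'$ has higher level, or has level $i$ and is wide, take $\gamma_{i+1}\to\chi_\pi$.
- If $\pi'$ has level $i$ and is narrow, take $(\gamma_{i+1}\to\chi_{\pi'})\to\gamma_{i+1}$. Its antecedent is forced at $\pi'$ and fails at $\pi$, while its consequent holds at all higher levels. ∎

**Theorem 2.** *The logic of nested models is not finitely axiomatizable, either in the full language or in the pure language. More precisely, for any finite set of rules sound for nested models, some pure instance of HER is underivable, even with the help of all rules sound for arbitrary models.*

*Proof.* Let each of the given rules have at most $k$ subschemata, and choose an odd $n\ge3$ with $n-1>2k$. By Lemma 6, it suffices to show that these rules preserve truth in $\mathcal L$.

Take an instance of one of them whose premises are true in $\mathcal L$. This instance assigns a set of positions to each subschema.

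In $\mathcal L$, both neighbourhood positions of level $i+2$ are reachable from either position of level $i$, by the steps $10$ and $01$. Hence a neighbourhood formula distinguishes the two colours on at most two levels. So there is a level $m$, with $1\le m<n$, on which none of the subschemata distinguishes them.

The sets assigned to the letters are therefore upward closed in $\mathcal L^m$ as well. Lemma 7 provides pure formulas that define them there. Substituting these formulas gives a second instance of the rule. We claim that it assigns to each subschema, in $\mathcal L^m$, the set that the first instance assigns in $\mathcal L$.

Argue by induction on the subschema, and within that by downward induction on the level. The clauses for $\to$, $\ast$ and $\circledast$ require a condition at the present level, together with the formula itself at all immediate successors. The two models differ only in the colours of immediate successors on level $m$, where colour does not matter. All other clauses concern the present level alone. This proves the claim.

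The premises of the second instance are thus true in the nested model $\mathcal L^m$, and so is its conclusion. Hence the conclusion of the first instance is true in $\mathcal L$. ∎

## 3. Axioms for Constructive Counterfactuals

Lewis's connectives use only a small part of the labelled language, so Theorem 2 does not settle their case.

**Definition 7.** *Lewis sentences* are built from atoms by the propositional connectives and

$$\langle\alpha;\beta\rangle=(\alpha^\bullet\wedge\beta^\ast)^\circledcirc,\qquad\alpha\preccurlyeq\beta=(\beta^\bullet\to\alpha^\bullet)^\circledast,\qquad\Box\alpha=\alpha^{\ast,\circledast}.$$

Put $\Diamond\alpha=\langle\alpha;\top\rangle$ and $\alpha\Rightarrow\beta=\langle\alpha;\alpha\to\beta\rangle$. A *counterfactual* $\alpha>\beta$ is any one of the three connectives

$$\alpha\Rightarrow\beta,\qquad\neg\Diamond\alpha\vee(\alpha\Rightarrow\beta),\qquad\Diamond\alpha\to(\alpha\Rightarrow\beta).$$

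The first is Lewis's non-vacuous "would". The second is his official truth condition, read literally. The third is classically equivalent to the second, and makes $\alpha>\alpha$ valid. Our results hold for each choice.

His "might" is $\Diamond\alpha\wedge((\alpha\wedge\beta)\preccurlyeq\alpha)$, and his strict comparison is $\langle\alpha;\neg\beta\rangle$. The connective $\langle\alpha;\beta\rangle$ is familiar from instantial neighbourhood logic [13].

We first show that, with labels available, two nesting axioms suffice for all these connectives:

$$\langle\alpha;\beta\rangle\to(\alpha^\bullet\vee\beta^\ast)^\circledast,\tag{N1}$$

$$\langle\alpha;\beta\rangle\wedge\langle\alpha;\gamma\rangle\to\langle\alpha;\beta\wedge\gamma\rangle.\tag{N2}$$

N1 is a case of HER. N2 is valid because we may take the smaller of two witnesses.

**Lemma 8.** *If a Lewis sentence fails in a model in which all pure instances of N1 and N2 are true, then it fails in a nested model. If the sentence uses $\langle\alpha;\beta\rangle$ only with $\beta=\top$, the hypothesis on N1 and N2 is unnecessary.*

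*Proof.* Let $\Sigma$ be the set of Lewis subsentences of the given sentence. Let $B$ be the set of all $\beta$ such that some $\langle\alpha;\beta\rangle$ is in $\Sigma$. We replace neighbourhoods by increasing unions of them.

A *list* at $(t,w)$ is a finite linearly ordered set of *entries*. Each entry is a member of $\mathcal N_t(w)$, tagged with $w$ and with a natural number so that repetitions are possible. For $Y\in\mathcal N_t(w)$, put $b(Y)=\{\beta\in B:t,w,Y\Vdash\beta^\ast\}$. For an entry $e$, put

$$U(e)=\bigcup_{Y\le e}Y_t,\qquad B(e)=\bigcap_{Y\le e}b(Y),$$

where $Y$ ranges over the neighbourhoods listed up to and including $e$.

A list at $(t',w)$, with $t'\ge t$, *extends* a list at $(t,w)$ if it contains it as a suborder and no old entry loses a member of its set $B(e)$. Extension is transitive. By persistence, a list regarded at a later stage extends the original.

A list is *full* if, for each $\langle\alpha;\beta\rangle\in\Sigma$ forced at $(t,w)$, some entry $e$ has an $\alpha$-world in $U(e)$ and has $\beta\in B(e)$. An entry with these properties keeps them under extension at the same stage. We need two facts about such extensions.

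*(i) Any $Y\in\mathcal N_t(w)$ can be added as an entry $e$ such that every pure sentence forced by a member of $U(e)$ is forced by a member of $Y_t$.*

The entries $f$ with $B(f)\subseteq b(Y)$ form a final segment. Insert $Y$ just before that segment, or at the end if it is empty. This is an extension. Each earlier neighbourhood $N$ forces some $\beta^\ast$ that $Y$ does not force. If $N$ also forces $\alpha^\bullet$, then N1 shows that $Y$ forces $\alpha^\bullet$.

*(ii) Every list has a full extension.*

Treat the forced sentences $\langle\alpha;\beta\rangle\in\Sigma$ one at a time. If $\beta\in B(e)$ for every entry, append a witness for $\langle\alpha;\beta\rangle$. Otherwise, let $e$ be the first entry with $\beta\notin B(e)$. Its neighbourhood does not force $\beta^\ast$, so by N1 it forces $\alpha^\bullet$. It therefore witnesses $\langle\alpha;\bigwedge B(e)\rangle$. By N2, some $Y$ witnesses $\langle\alpha;\beta\wedge\bigwedge B(e)\rangle$. Inserting $Y$ just before $e$ gives an extension with the required entry.

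If $B\subseteq\{\top\}$, neither argument uses N1 or N2.

The stages of the new model are the pairs $(t,L)$, where $L$ assigns a full list to each world of $W_t$. Put $(t,L)\le(t',L')$ if $t\le t'$ and $L'(w)$ extends $L(w)$ for all $w\in W_t$. Worlds and atoms are those of $t$. The neighbourhoods of $w$ are the entries $e$ of $L(w)$, with members $U(e)$. The order among entries persists, so this model is nested. By (ii), every $t'\ge t$ underlies some stage above $(t,L)$.

We show by induction that $(t,L),w$ and $t,w$ force the same members of $\Sigma$. The last remark settles implication, and the other propositional cases are immediate.

If $\langle\alpha;\beta\rangle$ holds in the old model, fullness supplies an entry $e$. Since $\beta$ stays in $B(e)$, all its future members force $\beta$. Conversely, let $e$ be a witness in the new model. Some $Y$ listed up to $e$ contains an $\alpha$-world. Each member of $Y_{t'}$, for $t'\ge t$, belongs to $e$ at some stage $(t',L')\ge(t,L)$. So $Y$ is a witness in the old model.

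If $\alpha\preccurlyeq\beta$ or $\Box\alpha$ holds in the old model, it holds in the new one, because the condition it places on neighbourhoods is preserved by unions. If it fails in the old model, there is a counterexample $Y$ at some $t'\ge t$. Pass to a stage $(t',L')\ge(t,L)$ and add $Y$ by (i). The list remains full, and the new entry is a counterexample. ∎

**Theorem 3.** *A Lewis sentence is valid iff it is provable in the finite calculus $\mathsf H_0+\mathrm{N1}+\mathrm{N2}$.*

*Proof.* The calculus is sound for nested models. An unprovable Lewis sentence fails in a nested model, by Theorem 1(b) and Lemma 8. ∎

**Corollary 1.** *A sentence built with the propositional connectives, $\preccurlyeq$, $\Box$, $\Diamond$ and "might" is valid iff it is true in all models, nested or not.*

*Proof.* Use the second assertion of Lemma 8. ∎

Thus the difficulty with CONNEX met in [1] is general. Constructively, nesting adds no law of comparative possibility at all. Classically it does add laws, and the weaker logic without nesting is studied in [17].

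Axiom N1 is not a Lewis sentence. We now show that its consequences for "would" cannot be captured in Lewis's language with any fixed number of letters. The method is a standard one (see [14] for its use in modal logic). We build a model that refutes a valid sentence, but looks like an intended model when only a few sentences are examined.

Fix a counterfactual $>$ and atoms $q,d,h,a,b,r_1,r_2,p_1,\dots,p_n$, with $n\ge2$. Write

$$\widehat\alpha=q\vee(d\wedge\alpha),\qquad[\alpha]=(\widehat\alpha>h),\qquad\delta=a\to\big((r_1\to b)\vee\neg r_2\big),$$

$$\omega_i=(\widehat{p_i\vee r_1}>b)\wedge\neg\big([p_i\vee r_1]\wedge[r_2]\big).$$

Let $\tau_n$ be the implication whose conclusion is $q>b$ and whose antecedent is the conjunction of

$$\neg(q>\bot),\qquad[\top],\qquad[a]\to\bigvee_{i=1}^n\omega_i,\qquad(\widehat\top>\delta)\to(q>b).$$

**Lemma 9.** *Each $\tau_n$ is valid.*

*Proof.* Suppose that the four hypotheses hold at $(s,w)$ in a nested model. We may assume that, at $w$ from $s$ on, $>$ agrees with $\Rightarrow$ for all antecedents implied by $q$. For the second counterfactual, this follows from $\neg(q>\bot)$, which gives $\neg\neg\Diamond q$. For the third, it suffices to prove $q>b$ at those later stages where $\Diamond q$ holds, so we may move to such a stage.

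Let $M$ witness $[\top]$. Since $\widehat\alpha$ implies $\widehat\top$, the sentence $[\alpha]$ holds at every stage $t\ge s$ at which $M$ contains an $\widehat\alpha$-world. We show that $M$ also witnesses $\widehat\top>\delta$. The last hypothesis then gives $q>b$.

Let $t\ge s$, and let $v\in M_t$ force $\widehat\top$ and $a$ at $t$. Then $[a]$ holds at $(t,w)$, and so does some $\omega_i$. Let $N$ witness its first conjunct.

- If $M\sqsubseteq_tN$, then $v$ belongs to $N$, so it forces $r_1\to b$.
- If $N\sqsubseteq_tM$, then $M$ contains a $\widehat{p_i\vee r_1}$-world, so $[p_i\vee r_1]$ holds at $t$. Hence $[r_2]$ holds at no stage above $t$, and $v$ forces $\neg r_2$. ∎

Call a model *centred* if every world $w$ belongs to all its neighbourhoods and has one that permanently equals $\{w\}$. Call it *universal* if every world has a neighbourhood that permanently contains all worlds.

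The following device produces universal models. Start with a model that has a finite set $S$ of stages and a constant set $W$ of worlds. Take as new stages the functions $\sigma:\mathbb N\to S$ that assume every value infinitely often, ordered pointwise. Take $\mathbb N\times W$ as the set of worlds. At $\sigma$, let the copy $\{m\}\times W$ look like the original model at $\sigma(m)$. Give every world one further neighbourhood $\Omega$, containing all worlds.

Any single coordinate of $\sigma$ can be raised freely, and every $\sigma$ realizes every pair in $S\times W$. By induction, forcing at $(\sigma,(m,w))$ depends only on $(\sigma(m),w)$. So we may compute in the original model, with the following convention:

> $\Omega$ forces $\alpha^\bullet$ iff some pair $(s,w)$ forces $\alpha$, and it forces $\alpha^\ast$ iff every pair does.

We describe the remaining models in this way.

**Definition 8.** The model $\mathcal M_n$ has a root stage $\rho$. Above it, for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,n\}$, there is a separate *branch* of five stages, ordered by

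$$s<t_0,\qquad s<u<t_1,\qquad s<t_2.$$

The set $W$ consists of a world $v$ and the following worlds, whose atoms never change:

| World | Atoms |
|---|---|
| $c$ | none |
| $o$ | $q$ |
| $o'$ | $q,b$ |
| $z$ | $d,h,b$ |
| $y_0$ | $d,h,b,a$ |
| $y_l$, for $l=1,2$ | $d,h,b,a,r_l$ |
| $x_i$, for $1\le i\le n$ | $d,h,b,a,p_i$ |

The world $v$ has the atoms $d,h,a$ at $\rho$ and at each $s$. At $u$ it also has $r_1$. At $t_l$ it has the atoms of $y_l$.

Every world $w$ has the neighbourhoods $\{w\}$ and $\Omega$. Only $c$ has others. It has $M$ from the root on, with $M_\rho=\{c,z\}$. On each branch it also has $K$, $N$ and $P$. On the branch $(i,j)$ we put

$$K_s=K_{t_0}=\{c,z,y_0,x_j\},\qquad K_u=K_{t_1}=K_s\cup\{y_1\},\qquad K_{t_2}=K_s\cup\{y_2\}.$$

At each stage $t$ of that branch,

$$M_t=K_t\cup\{v\},\qquad P_t=W\setminus\{o\},\qquad N_t=\begin{cases}K_t\cup\{x_i\}&\text{if }t\ne t_2,\\ P_t&\text{if }t=t_2.\end{cases}$$

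The only failure of nesting is between $M$ and $N$.

**Lemma 10.** *The sentence $\tau_n$ fails at $(\rho,c)$ in $\mathcal M_n$.*

*Proof.* Since $\Diamond q$ holds everywhere, the three counterfactuals agree on all antecedents in $\tau_n$, and $\neg(q>\bot)$ holds. The neighbourhood $M$ witnesses $[\top]$ at the root.

No neighbourhood containing $o'$ can witness a sentence $[\alpha]$. So $[a]$ fails at the root, where $M$ has no $\widehat a$-world.

Consider the branch $(i,j)$. At $s$, the neighbourhood $N$ witnesses $\widehat{p_i\vee r_1}>b$. Indeed, it contains $x_i$, and each of its members other than $c$ forces $b$ at every stage at which it is a member. On this branch, $[r_2]$ holds only at $t_2$. At $t_2$, the sentence $[p_i\vee r_1]$ fails, because $K$ and $M$ have no suitable world and $N$ contains $o'$. Hence $\omega_i$ holds throughout the branch. This gives the third hypothesis at the root.

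At $s$, the world $v$ forces $\widehat\top$ and $a$. It does not force $r_1\to b$, because of $u$. It does not force $\neg r_2$, because of $t_2$. So neither $M$ nor $\Omega$ witnesses $\widehat\top>\delta$ at the root, and that sentence fails there. The sentence $q>b$ holds on every branch, witnessed by $P$. This gives the fourth hypothesis.

Finally, $q>b$ fails at the root. There the only neighbourhood of $c$ with a $q$-world is $\Omega$, which contains $o$. ∎

**Lemma 11.** *Let $n>2^k$, and let $\alpha_1,\dots,\alpha_k$ be Lewis sentences. There is a nested, centred, universal model $\mathcal M'$ such that, for every Lewis sentence $\lambda$ in $k$ given atoms,*

$$\lambda\text{ is true in }\mathcal M'\quad\text{iff}\quad\lambda(\alpha_1,\dots,\alpha_k)\text{ is true in }\mathcal M_n.$$

*Proof.* The formulas $\alpha^\bullet$ and $\alpha^\ast$ have constant truth values at $\Omega$. So, on the worlds other than $c$, every Lewis sentence is equivalent to a single propositional formula in its atoms. This has three consequences.

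1. Each world other than $c$ and $v$ forces the same Lewis sentences at all stages.
2. The world $v$ forces the same Lewis sentences at corresponding stages of different branches.
3. At $t_l$, the world $v$ agrees with $y_l$. By persistence, every Lewis sentence that $v$ forces at a stage $t$ of a branch is forced by some member of $K_t$.

Since $n>2^k$, there are $i\ne j$ such that $x_i$ and $x_j$ agree on $\alpha_1,\dots,\alpha_k$. Change the valuation of $\mathcal M_n$ so that the $k$ given atoms have the truth sets of $\alpha_1,\dots,\alpha_k$, and all other atoms are false. Call the result $\mathcal M$. It forces $\lambda$ exactly where $\mathcal M_n$ forces $\lambda(\alpha_1,\dots,\alpha_k)$. Facts 1–3 still hold, and now $x_i$ and $x_j$ agree on all Lewis sentences.

Obtain $\mathcal M'$ from $\mathcal M$ by deleting $N$ on the branch $(i,j)$, and removing $v$ from $M$ on every other branch. At the root we have $\{c\}\sqsubseteq M\sqsubseteq\Omega$. On the branch $(i,j)$ and on the other branches we have, respectively,

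$$\{c\}\sqsubseteq K\sqsubseteq M\sqsubseteq P\sqsubseteq\Omega,\qquad\{c\}\sqsubseteq K=M\sqsubseteq N\sqsubseteq P\sqsubseteq\Omega.$$

So $\mathcal M'$ is nested, centred and universal.

We show by induction that $\mathcal M$ and $\mathcal M'$ force the same Lewis sentences at each pair. The propositional cases are immediate. Suppose that the claim holds for $\alpha$ and $\beta$. Every unchanged neighbourhood, including $\Omega$, then treats these sentences alike in the two models. This settles all cases at worlds other than $c$. It also settles $\Box\alpha$, which depends only on $\Omega$.

*The case $\alpha\preccurlyeq\beta$.* At a stage of a branch, either version of $M$ contains an $\alpha$-world iff $K$ does, by fact 3. On the branch $(i,j)$, the same holds for $N$, since $x_j\in K$, except at $t_2$, where $N$ equals $P$. These statements also hold for $\beta$. So any counterexample on a branch can be replaced by an unchanged neighbourhood. At the root, no membership has changed.

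*The case $\langle\alpha;\beta\rangle$ on a branch.* If either version of $M$ is a witness, then so is $K$, since $K\sqsubseteq M$ and $K$ also contains an $\alpha$-world. If $N$ is a witness on the branch $(i,j)$, then so is $K$, for the same reason, except at $t_2$, where $P$ is a witness. So a witness can always be chosen among the unchanged neighbourhoods.

*The case $\langle\alpha;\beta\rangle$ at the root.* Only $M$ needs attention, and its present members are unchanged. In both models, its future members are those of $K$, together with $v$ at all five stages of at least one branch. By fact 2, it forces $\beta^\ast$ in both models or in neither. ∎

**Theorem 4.** *Let $\mathcal K$ be a class of nested models that contains all the centred universal ones. Let $\mathcal F$ be a propositional language whose additional connectives are defined by Lewis sentences and include a counterfactual $>$. Then the logic of $\mathcal K$ is not finitely axiomatizable in $\mathcal F$.*

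*More precisely, if $n>2^k$, the valid sentence $\tau_n$ cannot be derived by the rules of $\mathcal F$ in at most $k$ letters that are sound for $\mathcal K$, even with the help of all rules sound for arbitrary models.*

*Proof.* Take a rule of $\mathcal F$ in at most $k$ letters that is sound for $\mathcal K$. Consider an instance, obtained by substituting $\alpha_1,\dots,\alpha_k$, whose premises are true in $\mathcal M_n$. Read the letters of the rule as atoms. By Lemma 11, its premises are true in a model $\mathcal M'\in\mathcal K$. So its conclusion is true in $\mathcal M'$, and the conclusion of the instance is true in $\mathcal M_n$.

Rules sound for arbitrary models also preserve truth in $\mathcal M_n$. Hence every derivable sentence is true in $\mathcal M_n$. By Lemmas 9 and 10, $\tau_n$ is valid and is not derivable. ∎

Centred universal models satisfy normality, total reflexivity, weak centering, centering and uniformity. So Theorem 4 applies to the intuitionistic readings of the sphere semantics for V, VN, VT, VW and VC, and for their five uniform extensions.

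## Conclusions

The need for an explicit representation of the order of neighbourhoods, suggested in [1], can be stated exactly. Constructively, nesting adds no laws for comparative possibility. For "would", it adds laws that no finite set of sound rules in Lewis's language can generate. The labels of PUC-Logic generate them with two nesting axioms. The labelled language in turn expresses further consequences of nesting. These are captured by the hereditary axioms, and by no finite set of sound rules.

Our negative results concern rules that preserve truth in each model. They do not cover rules that are merely admissible, or rules with side conditions on variables, such as those of natural deduction. We also leave open whether Theorem 4 holds under Lewis's condition of absoluteness, or when CONNEX is postulated in addition to nesting, as it is in the system iPUC$^V$ of [1].

## References

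[1] R. Q. A. Fernandes, E. H. Haeusler, L. C. Pereira, Intuitionistic PUC-Logic for Constructive Counterfactuals, arXiv:1405.5279.

[2] R. Q. A. Fernandes, E. H. Haeusler, L. C. Pereira, PUC-Logic, arXiv:1402.1535.

[3] D. Lewis, *Counterfactuals*, Blackwell, 1973.

[4] G. Fischer Servi, Axiomatizations for some intuitionistic modal logics, *Rend. Sem. Mat. Univ. Politec. Torino* 42 (1984).

[5] A. Simpson, *The Proof Theory and Semantics of Intuitionistic Modal Logic*, PhD thesis, University of Edinburgh, 1994.

[6] W. B. Ewald, Intuitionistic tense and modal logic, *J. Symbolic Logic* 51 (1986).

[7] Y. Weiss, Basic intuitionistic conditional logic, *J. Philosophical Logic* 48 (2019).

[8] I. Ciardelli, X. Liu, Intuitionistic conditional logics, *J. Philosophical Logic* 49 (2020).

[9] G. K. Olkhovikov, An intuitionistically complete system of basic intuitionistic conditional logic, arXiv:2306.10402.

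[10] T. Dalmonte, M. Girlando, A proof-theoretic view of basic intuitionistic conditional logic, arXiv:2507.02767.

[11] B. Dufty, J. de Groot, Filling in the semantics for intuitionistic conditional logic, arXiv:2508.11972.

[12] J. de Groot, Intuitionistic monotone modal logic via translation, arXiv:2507.13746.

[13] J. van Benthem, N. Bezhanishvili, S. Enqvist, J. Yu, Instantial neighbourhood logic, *Review of Symbolic Logic* 10 (2017).

[14] C. Hampson, S. Kikot, A. Kurucz, S. Marcelino, Non-finitely axiomatisable modal product logics with infinite canonical axiomatisations, arXiv:1905.09536.

[15] R. C. Lyndon, Properties preserved under homomorphism, *Pacific J. Math.* 9 (1959).

[16] I. Nishimura, On formulas of one variable in intuitionistic propositional calculus, *J. Symbolic Logic* 25 (1960).

[17] T. Dalmonte, M. Girlando, Comparative plausibility in neighbourhood models: axiom systems and sequent calculi, *Advances in Modal Logic* 14 (2022).
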